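\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MD}{\mathsf{L}}
\newcommand{\dt}{\mathrm{d}}
\newcommand{\A}{\mathcal{A}}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\title{A Two-Draw Proof of Concentration for Gibbs Measures with Estimated Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the loss in a Gibbs measure is estimated by simulation, pseudo-marginal samplers target a perturbed posterior. The main result of Frazier, Knoblauch, Jewson and Drovandi gives a concentration rate for this posterior, through a five-step PAC-Bayes argument on an extended space. We derive it from one identity. If a posterior draw is paired with an independent prior draw, the normalising constant cancels from their joint exponential moment, and what remains is exactly the quantity that the hypotheses bound. One use of Jensen's inequality and one of Markov's finish the proof. No variational formula, relative entropy or lower bound on the normalising constant is needed. We also correct an exponent in the original statement, and give a short direct proof of the same authors' theorem on exact zig-zag sampling.
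\end{abstract}

\noindent\textbf{Keywords:} Generalised Bayes, Posterior concentration, Pseudo-marginal methods.

\section{Introduction}

Gibbs measures extend Bayesian updating to problems in which data and parameters are linked by a loss \citep{bissiri}. Many losses chosen for their robustness contain an integral against the model, and in practice this integral is replaced by an average over $m$ simulated observations. A sampler that uses such an estimate no longer targets the intended posterior. It is then natural to ask whether its actual target still learns from the $n$ data points, and how fast.

\citet{fkjd}, henceforth FKJD, answer this question in the theorem they designate as their main result (their Theorem 1). Their proof lifts the posterior to the space of parameters and simulations, and applies the Donsker--Varadhan formula there twice. It then marginalises, chooses a trial distribution, and computes the relative entropy of that distribution.

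We show that this machinery can be dropped. Let $\vartheta$ be a posterior draw. Independently, let $\theta'$ be a prior draw, with simulations $u'$. Write $\MD$ for the population loss, $\MD_{m,n}$ for the estimated loss and $\lambda$ for the learning rate. The definition of the posterior gives
\begin{equation}\label{eq:key}
\E\, e^{\lambda\{\MD(\vartheta)-\MD_{m,n}(\theta',u')\}}
=\E\, e^{\lambda\{\MD(\theta')-\MD_{m,n}(\theta',u')\}} .
\end{equation}
The right side is bounded by hypothesis. On the left side, we restrict to the event that $\theta'$ is nearly optimal and apply Jensen's inequality. This bounds $\E\,\MD(\vartheta)$, and concentration follows.

FKJD have a second theorem, which says that a zig-zag sampler driven by unbiased gradient estimates is exact. They reduce it to a published invariance theorem. For completeness, we prove it directly by reversing paths in time.

Section~\ref{sec:setup} fixes notation and reviews earlier arguments. Section~\ref{sec:conc} states the concentration theorem, Section~\ref{sec:zz} treats the sampler, and Section~\ref{sec:disc} concludes. Proofs are in the supplement, where Appendix~\ref{app:main} contains the whole proof of the main result.

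\section{Motivation and Setup}\label{sec:setup}

The data $y=y_{1:n}$ have law $P_0$, with expectation $\E_0$. The model is $\{P_\theta:\theta\in\Theta\}$ with $\Theta\subseteq\R^d$, and the prior $\Pi$ has density $\pi$. All functions and kernels are jointly measurable.

\subsection{Intended and Implicit Posteriors}

A loss $\MD_n(\theta)$ and a learning rate $\omega>0$ define the Gibbs measure $\pi(\theta\mid\MD_n)\propto e^{-\omega\MD_n(\theta)}\pi(\theta)$. Suppose that only a real-valued estimate $\MD_{m,n}(\theta,u)$ can be computed, where $u=u_{1:m}$ is simulated from $P_\theta$ independently of $y$. Write $\E_u$ for the expectation over $u$ at a given $\theta$. A pseudo-marginal sampler \citep{andrieuroberts} then targets the implicit posterior $\overline\Pi(\cdot\mid\MD_{m,n})$, whose density is
\begin{equation}\label{eq:post}
\overline\pi(\theta\mid\MD_{m,n})=\frac{\pi(\theta)\,\E_u e^{-\omega\MD_{m,n}(\theta,u)}}{Z},
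\qquad
Z=\int_\Theta \E_u e^{-\omega\MD_{m,n}(\theta,u)}\,\pi(\theta)\,\dt\theta .
\end{equation}
A typical example is the maximum mean discrepancy loss with kernel $k$, estimated by
\[
\MD_{m,n}(\theta,u)=\frac1{m^2}\sum_{j,j'}k(u_j,u_{j'})-\frac2{mn}\sum_{i,j}k(u_j,y_i).
\]

\subsection{Research Gap}\label{sec:gap}

The obstacle in analysing \eqref{eq:post} is the random denominator $Z$. Existing arguments deal with it in three ways.

The PAC-Bayes approach expresses $\log Z$ as the value of an optimisation problem involving relative entropy \citep{zhang,catoni,arc,alquier}. FKJD follow this route, and add the lifting and marginalisation that simulated losses require. Our inequality \eqref{eq:mean} below is of the type that this approach produces. Our contribution is its derivation.

A second approach bounds numerator and denominator separately. \citet{syring} need a lower bound on $Z$ that holds with high probability, and obtain it from a variance condition that is not among the hypotheses of FKJD. \citet{mildner} obtains almost sure rates from denominator estimates under other hypotheses. \citet{maurer} gives a short proof of a generalisation bound by applying Markov's inequality and then bounding $Z$ below by the prior mass of an empirical sublevel set.

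The third approach is the closest to ours. \citet[Theorem 3]{viallard} use an auxiliary prior draw to remove the normalising constant from a high-probability generalisation bound for Gibbs distributions. They combine a disintegrated PAC-Bayes inequality with a further probabilistic bound for the auxiliary draw. The idea of introducing a prior draw is therefore not new. In computation, cancelling a normalising constant with an auxiliary variable goes back at least to \citet{moller}. What we add is that the two draws can share one exponential moment, which can be evaluated exactly and then localised by conditioning on the prior draw. We have not found this derivation in the literature.

\section{Concentration with estimated losses}\label{sec:conc}

Let $m=m(n)\to\infty$, fix $\kappa>0$, and put $r_{m,n}=\min\{m,m^\kappa,n\}$. Let $\epsilon_n$ and $\lambda=\lambda_n$ be positive sequences. The learning rate in \eqref{eq:post} is $\omega=\lambda$.

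\subsection{Maintained assumptions}

\begin{assumption}\label{a:prior}
The function $\MD=\E_0\MD_n$ is finite and has a minimiser $\theta_0$. Put $D(\theta)=\MD(\theta)-\MD(\theta_0)\ge0$ and $\A_\epsilon=\{\theta:D(\theta)\le\epsilon\}$. For each $\epsilon>0$ the set $\A_\epsilon$ has positive prior mass, and $\Pi(\A_{\epsilon_n})\ge e^{-\lambda\epsilon_n}$.
\end{assumption}

\begin{assumption}\label{a:bias}
Either (i) $\E_u\MD_{m,n}(\theta,u)=\MD_n(\theta)$ for all $\theta$, in which case we set $\Gamma=0$; or (ii) $\E_0\E_u\MD_{m,n}(\theta,u)\le\MD(\theta)+\gamma(\theta)/m^\kappa$ for all $\theta$, where $\gamma\ge0$ is bounded by a constant $\Gamma$ on the sets $\A_{\epsilon_n}$.
\end{assumption}

\begin{assumption}\label{a:tail}
There is a function $\eta\ge0$ with $\tau:=\int e^{\eta(\theta)}\pi(\theta)\dt\theta<\infty$ such that
\[
\int\E_0\E_u e^{\lambda\{\MD(\theta)-\MD_{m,n}(\theta,u)\}}\pi(\theta)\,\dt\theta
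\le\int e^{g(m,n,\lambda)\eta(\theta)}\pi(\theta)\,\dt\theta ,
\]
where $g(m,n,\lambda)\lesssim\lambda^2/r_{m,n}$, and $\lambda$ is scaled so that $g(m,n,\lambda)\le1$.
\end{assumption}

\subsection{Interpretation of Assumptions}\label{sec:reading}

These are Assumptions 2--4 of FKJD. We have written out four conventions that their statement leaves implicit and that their proof uses.
\begin{itemize}
\item[\textbf{R.1}] The learning rate equals $\lambda$ (their Step 1).
\item[\textbf{R.2}] The prior mass inequality holds at $\epsilon_n$ with this same $\lambda$ (their Step 4).
\item[\textbf{R.3}] The constant hidden in their bias condition multiplies only $\gamma$, and $\gamma$ is bounded on the sets $\A_{\epsilon_n}$ (their Step 3). They infer boundedness from continuity, which is valid when these sets lie in a compact subset of $\Theta$. We do not need continuity.
\item[\textbf{R.4}] The constant in $\lambda\asymp r_{m,n}^{1/2}$ is small enough that $g\le1$ (their Steps 1 and 5).
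\end{itemize}
Appendix~\ref{app:ex} shows that the theorem is false if any one of these is dropped.

\subsection{Main Result}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{a:prior}--\ref{a:tail}, the posterior \eqref{eq:post} exists almost surely, and
\begin{equation}\label{eq:mean}
\E_0\int D(\theta)\,\overline\pi(\theta\mid\MD_{m,n})\,\dt\theta
\le 2\epsilon_n+\frac{\Gamma}{m^\kappa}+\frac{\log\tau}{\lambda}.
\end{equation}
If $\lambda\asymp r_{m,n}^{1/2}$ and $\epsilon_nr_{m,n}^{1/2}\to\infty$, then for every $M>0$,
\begin{equation}\label{eq:conc}
\E_0\,\overline\Pi\bigl[\,|\MD(\theta)-\MD(\theta_0)|>M\epsilon_n\mid\MD_{m,n}\bigr]\le\frac{2+o(1)}{M}.
\end{equation}
If moreover $D(\theta)^\alpha\ge\|\theta-\theta_0\|$ for all $\theta$ and some $\alpha>0$, the same bound holds for the event $\|\theta-\theta_0\|>(M\epsilon_n)^{\alpha}$. When $\alpha\ge1$, it also holds for the event $\|\theta-\theta_0\|>(M\epsilon_n)^{1/\alpha}$.
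\end{theorem}

FKJD print the radius $(M\epsilon_n)^{1/\alpha}$ for all $\alpha>0$. That claim fails for every $\alpha<1$ (Appendix~\ref{app:ex}). The radius that matches their hypothesis is $(M\epsilon_n)^\alpha$. Apart from this necessary correction, Theorem~\ref{thm:main} contains their result in full, with an explicit constant.

\subsection{Ramifications}

The saving is not only a matter of notation. Suppose that the lifting and the entropies are stripped out of the PAC-Bayes proof, and write $W=\int\E_ue^{\lambda(\MD-\MD_{m,n})}\,\dt\Pi$. Three separate convexity arguments remain. One is over the posterior, and gives $\lambda\int\MD\,\dt\overline\Pi\le\log W-\log Z$. One is over the data, and gives $\E_0\log W\le\log\E_0W$. One is over the prior, and bounds $\log Z$ from below. With \eqref{eq:key}, the constant $Z$ disappears before any inequality is used, and a single convexity step suffices.

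The proof also shows what each hypothesis contributes. The bound $g\le1$ serves only to make the left side in Assumption~\ref{a:tail} at most $\tau$. Any other bound on that quantity can replace $\tau$ in \eqref{eq:mean}. In particular, if $\eta$ is bounded then every constant in $\lambda\asymp r_{m,n}^{1/2}$ is allowed.

\section{Exact sampling with estimated gradients}\label{sec:zz}

\subsection{The sampler}

Fix the data and any $\omega>0$. As in the proof of FKJD's Theorem 2, let $\Theta=\R^d$, and let $\Psi=\omega\MD_n-\log\pi$ be continuously differentiable with $\int e^{-\Psi}<\infty$. Suppose that $b$ simulations $u=u_{1:b}$ from $P_\theta$ give an estimate $G(\theta,u)$ with $\E_uG(\theta,u)=\nabla\Psi(\theta)$. Suppose also that
\[
\{\nu_jG_j(\theta,u)\}^+\le\hat\Lambda_j(\theta,\nu)
\qquad\text{for all } j,\ \theta,\ u \text{ and } \nu\in\{-1,1\}^d .
\]

In Algorithm 1 of FKJD, the position $\theta$ moves with velocity $\nu$, and a flip of $\nu_j$ is proposed at rate $\hat\Lambda_j(\theta,\nu)$. At each proposal a fresh $u$ is simulated, and the flip is accepted with probability $\{\nu_jG_j(\theta,u)\}^+/\hat\Lambda_j(\theta,\nu)$. We take the algorithm to be well defined: the rates $\hat\Lambda_j$ are integrable along bounded segments, and finitely many proposals occur in finite time. Since the speed is constant, locally bounded $\hat\Lambda_j$ suffice.

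\begin{theorem}\label{thm:zz}
The product of $\pi(\theta\mid\MD_n)$ and the uniform law on $\{-1,1\}^d$ is invariant for this process.
\end{theorem}

\subsection{Relation to previous results}

FKJD compute the flip rates and then invoke Theorem 2.2 of \citet{bfr}, whose proof uses the generator of the process. Such arguments require control of the generator's domain or of a core; see \citet[Section 2.4]{bierkens}. In Appendix~\ref{app:zz} we show instead that the density of a path is unchanged when the path is read backwards.

The ingredients are known. Time reversal of such processes is studied by \citet{lopker} and \citet{andrieulivingstone}. The path density, and the fact that reversal preserves volume, appear in \citet[Propositions 3 and 7]{chevallier}, who deduce a reversal symmetry from invariance. We argue in the opposite direction.

\section{Discussion}\label{sec:disc}

Given the data, $e^{-\lambda\MD_{m,n}(\theta',u')}$ is an unbiased estimate of $Z$. This is the only property of the simulations that \eqref{eq:key} uses, which explains why estimated losses need no extra work. Omitting $u$ gives the same proof for an ordinary Gibbs posterior.

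Like the original result, Theorem~\ref{thm:main} is an upper bound. It shows that $\min\{m,m^\kappa\}\gtrsim n$ suffices for simulation to leave the guaranteed rate unchanged. It does not show that so many simulations are necessary.

\newpage
\appendix
\begin{center}{\Large\bf Supplement}\end{center}

\section{Proof of the Main Result}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\MD\ge\MD(\theta_0)$, Assumption~\ref{a:tail} gives $\E_0Z\le\tau e^{-\lambda\MD(\theta_0)}$. Hence $0<Z<\infty$ almost surely, and the posterior exists.

Draw $y\sim P_0$ and then $\vartheta\sim\overline\pi(\cdot\mid\MD_{m,n})$. Independently of $(y,\vartheta)$, draw $\theta'\sim\pi$ and simulate $u'$ from $P_{\theta'}$. Put $X=\MD(\vartheta)-\MD_{m,n}(\theta',u')$. Given $y$, the two terms of $X$ are independent, and $e^{-\lambda\MD_{m,n}(\theta',u')}$ has mean $Z$. So by \eqref{eq:post},
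\[
\E[e^{\lambda X}\mid y]
=Z\int e^{\lambda\MD(\theta)}\,\overline\pi(\theta\mid\MD_{m,n})\,\dt\theta
=\int\E_ue^{\lambda\{\MD(\theta)-\MD_{m,n}(\theta,u)\}}\,\pi(\theta)\,\dt\theta .
\]
Averaging over $y$ gives \eqref{eq:key}, and $\E e^{\lambda X}\le\tau$ by Assumption~\ref{a:tail}.

The event $B=\{\theta'\in\A_{\epsilon_n}\}$ is independent of $(y,\vartheta)$. It has probability at least $e^{-\lambda\epsilon_n}$ by Assumption~\ref{a:prior}. By Assumption~\ref{a:bias}, $\E[\MD_{m,n}(\theta',u')\mid B]\le\MD(\theta_0)+\epsilon_n+\Gamma m^{-\kappa}$.\footnote{From $x\le e^x$ we get $\MD_{m,n}\ge\MD(\theta_0)-\lambda^{-1}e^{\lambda(\MD-\MD_{m,n})}$, and this lower bound is integrable by Assumption~\ref{a:tail}. So the expectation may be iterated, and it is finite. As $\MD(\vartheta)\ge\MD(\theta_0)$, the mean $\E[X\mid B]$ exists in $(-\infty,\infty]$, which is all that Jensen's inequality requires.} Jensen's inequality now gives
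\[
\tau\ \ge\ \mathbb P(B)\,\E[e^{\lambda X}\mid B]
\ \ge\ \mathbb P(B)\,e^{\lambda\E[X\mid B]}
\ \ge\ \exp\bigl[\lambda\{\E D(\vartheta)-2\epsilon_n-\Gamma m^{-\kappa}\}\bigr].
\]
Taking logarithms proves \eqref{eq:mean}. Under the rate conditions, $m^{-\kappa}$ and $\lambda^{-1}$ are both $O(r_{m,n}^{-1/2})=o(\epsilon_n)$. Markov's inequality for $D(\vartheta)\ge0$ then proves \eqref{eq:conc}.

If $D(\theta)^\alpha\ge\|\theta-\theta_0\|$, then $\|\theta-\theta_0\|>(M\epsilon_n)^\alpha$ implies $D(\theta)>M\epsilon_n$, so \eqref{eq:conc} applies. For $\alpha\ge1$, use this conclusion with $\epsilon_n'=\min\{\epsilon_n,1/M\}$, noting that $(M\epsilon_n')^\alpha\le(M\epsilon_n)^{1/\alpha}$. The hypotheses hold for $\epsilon_n'$ when $n$ is large, because $\Pi(\A_{1/M})>0$ and $\lambda\asymp r_{m,n}^{1/2}\to\infty$.
\end{proof}

\section{Zig-zag results}\label{app:zz}

We use the thinning theorem \citep{lewis}. If each point $t$ of a Poisson process with locally integrable rate $\Lambda(t)$ is kept independently with probability $p(t)$, then the kept points form a Poisson process with rate $p(t)\Lambda(t)$.

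\begin{proof}[Proof of Theorem~\ref{thm:zz}]
Between flips the path is a straight line, and each proposal uses fresh simulations. By thinning, coordinate $j$ flips at rate $a_j(\theta,\nu_j)=\E_u\{\nu_jG_j(\theta,u)\}^+$. Put $c(\theta)=\sum_j\E_u|G_j(\theta,u)|$. Since $x^+=(|x|+x)/2$ and $G$ is unbiased,
\begin{equation}\label{eq:total}
\sum_ja_j(\theta,\nu_j)=\tfrac12c(\theta)+\tfrac12\,\nu\cdot\nabla\Psi(\theta).
\end{equation}

Start the process from the stated law and fix $T>0$. A path on $[0,T]$ is specified by its initial state $(\theta^{(0)},\nu^{(0)})$, its flip times $t_1<\dots<t_k$ and the flipped coordinates $j_1,\dots,j_k$. Let $s_i$ be the velocity of coordinate $j_i$ just before $t_i$. Use Lebesgue measure for $\theta^{(0)}$ and the times, and counting measure for the rest. The density of the path is the product of the initial density, the flip rates and the survival probabilities. Up to a constant independent of the path, it equals
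\[
\exp\Bigl\{-\Psi(\theta^{(0)})-\int_0^T\sum_ja_j(\theta^{(t)},\nu^{(t)}_j)\,\dt t\Bigr\}\prod_{i=1}^ka_{j_i}(\theta^{(t_i)},s_i).
\]
Along the path, $\nu\cdot\nabla\Psi$ is the time derivative of $\Psi(\theta^{(t)})$. By \eqref{eq:total}, the last display is therefore
\begin{equation}\label{eq:path}
\exp\Bigl\{-\tfrac12\Psi(\theta^{(0)})-\tfrac12\Psi(\theta^{(T)})-\tfrac12\int_0^Tc(\theta^{(t)})\,\dt t\Bigr\}\prod_{i=1}^ka_{j_i}(\theta^{(t_i)},s_i).
\end{equation}

Now reverse the path, replacing $\theta^{(t)}$ by $\theta^{(T-t)}$. The exponential in \eqref{eq:path} does not change. The original path leaves its $i$th corner with velocity $-s_i$ in coordinate $j_i$, so the reversed path enters that corner with velocity $s_i$. Hence the product does not change either.

Reversal also preserves the reference measure. On the discrete data it is the involution $(\nu^{(0)},j_1,\dots,j_k)\mapsto(-\nu^{(T)},j_k,\dots,j_1)$. Given these data, it translates $\theta^{(0)}$ by a function of the flip times and then maps the times to $(T-t_k,\dots,T-t_1)$.

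So the path and its reversal have the same law. In particular, $(\theta^{(T)},-\nu^{(T)})$ has the initial law. That law is symmetric under $\nu\mapsto-\nu$, so $(\theta^{(T)},\nu^{(T)})$ has it too.
\end{proof}

\section{Supplementary Examples}\label{app:ex}

These examples are not used in the proofs. They justify the conventions of Section~\ref{sec:reading} and the corrected exponent.

Unless stated otherwise, $\Theta=[0,1]$, the prior is uniform, $\theta_0=0$, $\MD_n=\MD$, $m=n$, $\kappa=1$, $\omega=\lambda=\sqrt n$ and $\epsilon_n=n^{-1/2}\log n$. The prior mass inequality then reads $\Pi(\A_{\epsilon_n})\ge1/n$. Whenever $\MD_{m,n}\ge\MD$, Assumption~\ref{a:tail} holds with $\eta=1$ and $g=\lambda^2/n$. In each example for R.1--R.4, all the other conditions hold for large $n$, and $M>0$ is arbitrary.

\paragraph{R.1.}
Take $\MD_{m,n}=\MD=\theta$ and $\omega=1$. The posterior is a fixed continuous law, so its mass on $[0,M\epsilon_n]$ tends to zero.

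\paragraph{R.2.}
Take $\MD_{m,n}=\MD=\theta$ and $\Pi([0,t])=e^{1-1/t}$. For each $\epsilon$, the prior mass inequality holds with \emph{some} $\lambda$. Restricting to $[0,n^{-1/4}]$ gives $Z\ge\exp(1-2n^{1/4})$. So $[0,M\epsilon_n]$ has posterior mass at most $\exp\{2n^{1/4}-1/(M\epsilon_n)\}\to0$.

\paragraph{R.3.}
Take $\MD=1+\theta$ and $\MD_{m,n}=3-\theta$. Then $\MD\le\MD_{m,n}\le3\MD$, yet the posterior concentrates at $1$. So the hidden constant cannot multiply $\MD$.

Continuity of $\gamma$ cannot replace boundedness either. Take $\Theta=\{0\}\cup[1,\infty)$ and $\MD(0)=0$. For $\theta\ge1$, let $\pi(\theta)=\theta^{-2}$ and $\MD(\theta)=1/\theta$. Put $\MD_{m,n}=\MD+e^\theta/n$. Then $\Pi(\A_{\epsilon_n})=\epsilon_n$, and restricting to $[1,2]$ gives $Z\ge\frac12e^{-9\sqrt n}$. So $\A_{M\epsilon_n}$ has posterior mass at most $2\exp\{9\sqrt n-n^{-1/2}e^{1/(M\epsilon_n)}\}\to0$.

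\paragraph{R.4.}
Take $\Theta=[0,1)$, $\MD=\theta$ and $\eta(\theta)=-\frac12\log(1-\theta)$, so that $\tau=2$. Let $P_\theta=N(\theta,1)$ and $\MD_{m,n}=\theta+\sqrt{2\eta(\theta)}\,(\bar u-\theta)$, where $\bar u$ is the mean of the simulations. The estimate is unbiased, and $\E_ue^{\lambda(\MD-\MD_{m,n})}=e^{\lambda^2\eta(\theta)/n}$ for every $\lambda$. For $\omega=\lambda=2\sqrt n$ we get $Z=\int_0^1e^{-\lambda\theta}(1-\theta)^{-2}\dt\theta=\infty$, so the posterior does not exist.

\paragraph{The exponent.}
Let $\alpha<1$ and $\MD_{m,n}=\MD=\theta^{1/\alpha}$. All hypotheses of Theorem~\ref{thm:main} hold for large $n$, with $D(\theta)^\alpha=|\theta-\theta_0|$. Restricting to $[0,\lambda^{-\alpha}]$ gives $Z\ge e^{-1}\lambda^{-\alpha}$. So $[0,(M\epsilon_n)^{1/\alpha}]$ has posterior mass at most $e\,n^{\alpha/2}(M\epsilon_n)^{1/\alpha}$. This tends to zero for every $M$, because $\alpha<1/\alpha$.

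\end{document}
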